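# Capacity with Causal and Non-Causal Side Information: The Value of Look-Ahead in Interference Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If the receivers know the channel state, non-causal transmitter side information is no better than causal side information on the single user channel, on the multiple access channel, and on single-hop networks whose transmitters share a common state. We determine how much better it can be on a memoryless $K$-user interference channel with i.i.d. side information, where each transmitter sees only its own side information and every receiver sees all of it. Over finite alphabet channels, the supremum of the ratio of non-causal to causal sum capacity is exactly $K$. With at most one bit of side information per transmitter per channel use, the ratio can still be $K-O(\log K)$, and a look-ahead of one channel use can give $K/2-O(\log K)$.

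The ratio is also unbounded on a linear random access network. Each transmitter has an independent switch, closed with a fixed probability $p\in(0,1)$. Cross gains equal one, and each direct link has fair on-off fading known only to its receiver. With non-causal switch knowledge, all users achieve their interference-free capacities, for a total of $pK/2$ field symbols per channel use. With causal knowledge the sum capacity is $\Theta(K/\log K)$, even if all past states are revealed to all transmitters. The same results hold for the degrees of freedom of the real Gaussian network. When a single receiver computes the sum of the messages through these switches, the capacities are $p$ and $\Theta(1/\log K)$.

## 1 Introduction

Shannon [1] found the capacity of a channel whose transmitter learns the state as it occurs. Kusnetsov and Tsybakov [2] and Gel'fand and Pinsker [3] treated a transmitter that knows the whole state sequence in advance. Jafar [4] asked how far apart the two capacities can be. For a single user with transmitter side information $S_T$ and receiver side information $S_R$, he bounded the difference by $H(S_T|S_R)$. Knowing the future is therefore useless when the receiver knows what the transmitter knows. He reached the same conclusion for the multiple access channel with independent side information and for the degraded relay channel.

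Later work widened this equivalence. Building on Como and Yüksel [5], Şen et al. [6] extended it to multiple access channels with correlated side information. The work closest to ours is by Lapidoth, Ni and Wang [7], who proved it for every single-hop network whose transmitters and receivers all observe the same state.

The proof in [6] relies on having a single receiver. The proof in [7] reorders the channel uses by a permutation that every transmitter must be able to compute. Neither covers several receivers together with *local* side information, such as a transmitter's own access schedule. Local state knowledge and bursty operation have been studied in interference networks, for example in [8, 9, 10], but we know of no published determination of the value of look-ahead there. We take up the following questions, always assuming i.i.d. states and receivers that know all the transmitter side information.

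1. *Largest advantage:* By what factor can non-causal side information increase the sum capacity of a finite alphabet $K$-user interference channel? The supremum is $K$ (Theorem 1).
2. *Value of a bit:* Does a large advantage require rich side information or a long look-ahead? One bit per transmitter and one step suffice for a factor linear in $K$ (Theorem 2).
3. *Linear networks:* Can the factor be unbounded on an additive channel? For a random access network with switches like those in [4], it is $\Theta(\log K)$, both over finite fields and in Gaussian degrees of freedom (Theorems 3 and 4).
4. *One receiver:* Does the multiple access equivalence survive if the receiver wants only the sum of the messages? With the same switches it fails by a factor $\Theta(\log K)$ (Theorem 5).

Several ingredients are borrowed. Cancelling interference by repeating it over an unchanged channel is the blind alignment idea of [11, 12]. Solving linear equations on the usable positions goes back to [2], and common linear codes at separate transmitters appear in [13, 14]. Section 3 uses the Csiszár sum identity [15] and the list recovery property of random functions [16]. Lemma 2 adapts the statistically equivalent virtual outputs of delayed state converses [17, 18]. We apply that idea to random subsets of users at every density, which is what produces the logarithm.

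## 2 Background and Channel Model

Transmitter $k\in[K]=\{1,\dots,K\}$ has a message $W_k$ for receiver $k$. The messages are independent and uniform. The side information vectors $S_t=(S_{1,t},\dots,S_{K,t})$ are i.i.d. over time and independent of the messages. The channel $P(y_1,\dots,y_K|x_1,\dots,x_K,s)$ is memoryless, and alphabets are finite except in Section 4.3.

**Every receiver knows $S^n$.** Fading known only to a receiver is regarded as part of its output. The input of transmitter $k$ at time $t$ is a function of

- $(W_k,S_k^t)$ with causal side information,
- $(W_k,S_k^{t+d})$ with look-ahead $d$,
- $(W_k,S_k^n)$ with non-causal side information.

The corresponding sum capacities, under vanishing average error probability, satisfy
$$C^{\text{causal}}\le C^{(d)}\le C^{\text{non-causal}}.$$
In this model, [7, Theorem 1] states that the causal and non-causal capacity regions coincide if every transmitter observes the entire vector $S_t$.

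Logarithms are to base 2. We write $\epsilon_n$ for a term from Fano's inequality that vanishes as $n\to\infty$.

## 3 The Largest Advantage of Non-Causal Side Information

**Theorem 1.** *Every finite alphabet $K$-user interference channel of Section 2 satisfies*
$$C^{\text{non-causal}}\le K\,C^{\text{causal}}.$$
*For every $K$ and $\delta>0$ there is a deterministic channel, with independent side information at the transmitters, for which $C^{\text{causal}}>0$ and*
$$C^{\text{non-causal}}>(K-\delta)\,C^{\text{causal}}.$$

**Theorem 2.** *Let $K>18\log K+16$ and $1\le d<K$. There is a deterministic $K$-user channel in which at most $18\log K+14$ transmitters each observe an independent fair bit, the others observe nothing, $C^{\text{causal}}>0$, and*
$$C^{(d)}\ge\frac{d}{d+1}\,(K-18\log K-16)\,C^{\text{causal}}.$$

The choices $d=1$ and $d=K-1$ give ratios $K/2-O(\log K)$ and $K-O(\log K)$. We prove the outerbound first, and then give one construction that serves both theorems.

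### 3.1 The Outerbound

*Proof:* Let $C_k$ be the maximum of $I(X_k;Y_k|S)$ over conditional laws $P(x_k|s_k)$ and deterministic maps $x_j(s_j)$, $j\ne k$. User $k$ achieves $C_k$ causally by Shannon strategies [1, 19] while the other transmitters apply these maps. Hence $C_k\le C^{\text{causal}}$.

Let $W_{-k}$ denote the messages other than $W_k$. For a non-causal code,
$$n(R_k-\epsilon_n)\le I(W_k;Y_k^n|W_{-k},S^n)\le\sum_{t=1}^nI(X_{k,t};Y_{k,t}|W_{-k},S^n)\le nC_k .$$
For the last step, fix $W_{-k}$ and all states except $S_t$. The law of $S_t$ is unchanged. Each $X_{j,t}$ with $j\neq k$ becomes a function of $S_{j,t}$, and the law of $X_{k,t}$ given $S_t$ depends only on $S_{k,t}$. Summing over $k$ proves the bound. ∎

### 3.2 A Channel with Steerable Interference

We need a family of maps almost all of which preserve entropy, whatever the input distribution.

**Lemma 1.** *Fix positive integers $B,L$, a finite set $\mathcal H$ and $\epsilon\in(0,1)$, and let $D=\lceil16(B+2)/\epsilon^2\rceil$. For all sufficiently large $q$ there are maps $f_h:\mathbb Z_q^B\to\mathbb Z_q$, $h\in\mathcal H$, with the following property. Let $X$ be any random element of $\mathbb Z_q^B$. Let $Y=g_\nu(X)$, where $g_1,\dots,g_L$ are any maps into $\mathbb Z_q$ and the random index $\nu$ may depend on $X$. Then fewer than $D$ labels $h$ satisfy*
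$$H(f_h(X))<H(Y)-\epsilon\log q .$$

The proof is in the Appendix. Fix $M\ge2$ and $\epsilon\in(0,1)$. Put $B=KM$, take $D$ from the lemma, and choose an integer $r\ge DM/\epsilon$. Apply the lemma with $\mathcal H=[r]^M$ and $L=Mr^M$.

There are $N\le K$ data users. Data user $k$ inputs a vector $X_k\in\mathbb Z_q^M$ and a position $i_k\in[M]$. Associated with its receiver are a *steering state* $Q_k$, uniform on $[r]$, and a *steering word* $u_k\in[r]^M$. The channel forms a label $h_k\in\mathcal H$ by overwriting entry $i_k$ of $u_k$ with $Q_k$. Receiver $k$ observes
$$Y_k=X_k(i_k)+f_{h_k}(X_1,\dots,X_{k-1},0,\dots,0)\pmod q. \tag{1}$$
There are two versions, which differ in who does the steering.

- **Version I.** Here $N=K$ and the $Q_k$ are independent. Transmitter $k$ has side information $Q_k$ and supplies $u_k$.
- **Version II.** Here $r=2^m$ and $N=K-2m$. The data users have no side information. The remaining $2m$ transmitters form two groups of $m$, and their own receivers see a constant. One group supplies a common pair $(Q_k,u_k)$ for all odd $k$, and the other does so for all even $k$. Identify $[r]$ with $\{0,1\}^m$. Member $j$ of a group observes an independent fair bit, which is bit $j$ of $Q_k$, and supplies bit $j$ of every entry of $u_k$.

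*Proof:* [Achievability] With look-ahead $M-1$, divide time into frames of $M$ slots. Each data user holds $X_k$ fixed over a frame, with $X_k(1)=0$, and sets $i_k=j$ in slot $j$. The steering word is held equal to the list of the frame's $M$ steering states. In Version II each group member needs only its own bits to do this.

Overwriting then changes nothing, so the second term in (1) is constant over the frame. Receiver $k$ subtracts its first output from the others and obtains $M-1$ symbols without error. Thus
$$C^{(M-1)}\ge N(1-1/M)\log q. \tag{2}$$

*Proof:* [Converse] We show that
$$C^{\text{causal}}\le(1+2N\epsilon)\log q. \tag{3}$$

Fix a causal code and $2\le k\le N$. Let $\mathcal J$ consist of transmitter $k$ and the transmitters that supply $u_k$. Let $\Gamma$ collect the messages and side information sequences of $\mathcal J$. Let $\Gamma'$ collect those of all other transmitters, and let $S'$ be the side information sequences in $\Gamma'$. Abbreviate
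$$h_t=h_{k,t},\qquad \mathbf X_t=(X_{1,t},\dots,X_{k-1,t},0,\dots,0),\qquad Z_t=f_{h_t}(\mathbf X_t),\qquad \tilde Y_t=Y_{k-1,t}.$$
Three facts hold in both versions:

- $\Gamma$ and $\Gamma'$ are independent.
- $(\mathbf X^n,\tilde Y^n)$ is a function of $\Gamma'$.
- $h_t$ is a function of $Q_k^t$ and the messages of $\mathcal J$.

Consequently,
$$H(Y_{k-1}^n|S^n)=H(\tilde Y^n|\Gamma,S'),\qquad H(Y_k^n|W_k,S^n)\ge H(Z^n|\Gamma,S').$$
Put $U_t=(Z^{t-1},\tilde Y_{t+1}^n,S')$. Telescoping $H(Z^t,\tilde Y_{t+1}^n|\Gamma,S')$ over $t$ gives
$$H(\tilde Y^n|\Gamma,S')-H(Z^n|\Gamma,S')=\sum_{t=1}^n\big[H(\tilde Y_t|U_t,\Gamma)-H(Z_t|U_t,\Gamma)\big]. \tag{4}$$

Given $(U_t,\Gamma)$, the label $h_t$ is fixed. The conditional law of $(\mathbf X_t,\tilde Y_t)$ depends on $\Gamma$ only through $h^{t-1}$, since $U_t$ is a function of $(h^{t-1},\Gamma')$. Also, $\tilde Y_t$ is one of $L$ fixed functions of $\mathbf X_t$, indexed by $(i_{k-1,t},h_{k-1,t})$. Apply Lemma 1 to this conditional law. It gives a set $\mathcal B_t$ of fewer than $D$ exceptional labels, determined by $(U_t,h^{t-1})$.

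By causality, $(U_t,h^{t-1})$ is independent of $Q_{k,t}$. The event $h_t\in\mathcal B_t$ requires $Q_{k,t}$ to be an entry of some label in $\mathcal B_t$. Its probability is therefore at most $DM/r\le\epsilon$. On this event the entropy difference in (4) is at most $\log q$, and otherwise it is at most $\epsilon\log q$. Hence
$$H(Y_{k-1}^n|S^n)-H(Y_k^n|W_k,S^n)\le2n\epsilon\log q .$$
Only data users can have positive rates, so Fano's inequality gives
$$n\sum_{k=1}^N(R_k-\epsilon_n)\le\sum_{k=1}^N\big[H(Y_k^n|S^n)-H(Y_k^n|W_k,S^n)\big]\le H(Y_N^n|S^n)+2Nn\epsilon\log q .$$
This proves (3). User 1 alone achieves $\log q$, so $C^{\text{causal}}>0$.

For Theorem 1, use Version I. By (2) and (3) the ratio is at least $K(1-1/M)/(1+2K\epsilon)$, which exceeds $K-\delta$ for large $M$ and small $\epsilon$.

For Theorem 2, use Version II with $M=d+1\le K$ and $\epsilon=K^{-2}$. Then $DM/\epsilon\le64K^9$, so we may take $m=\lceil9\log K\rceil+6$. This gives $2m\le18\log K+14$, and the ratio is at least
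$$\frac d{d+1}\cdot\frac N{1+2/K}\ge\frac d{d+1}(N-2).\qquad∎$$

The side information does not grow with $q$ in these channels. The additive gap is therefore not bounded by any function of its entropy.

## 4 The Random Access Interference Network

The channels above were designed to be extremal. We now consider a linear network over $\mathbb F_q$:
$$Y_{k,t}=G_{k,t}S_{k,t}X_{k,t}+\sum_{j\ne k}S_{j,t}X_{j,t}. \tag{5}$$
The switches $S_{j,t}$ are Bernoulli($p$), with $0<p<1$ and $\bar p=1-p$. The fading variables $G_{k,t}$ are Bernoulli($1/2$). All of these are independent. Transmitter $k$ observes its own switch. Receiver $k$ knows all the switches and its own $G_k^n$.

**Theorem 3.** *The following hold for the network (5).*

*(a) With non-causal side information, the capacity region is the interference-free region $0\le R_k\le\frac p2\log q$, $k\in[K]$.*

*(b) With one step of look-ahead, $C^{(1)}\ge\frac{p^2}4K\log q$.*

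*(c) For fixed $p$ and $K\to\infty$, uniformly in $q$,*
$$\Big(\log\frac1{\bar p}-o(1)\Big)\frac K{\log K}\le\frac{C^{\text{causal}}}{\log q}\le\Big(\log\frac1{\bar p}+2+o(1)\Big)\frac K{\log K}.$$
*The upper bound in (c) holds even if every transmitter also knows all past switch and fading states.*

### 4.1 Coding with and without Look-Ahead

*Proof:* [Part (a)] The signal of user $k$ reaches its receiver only when $G_kS_k=1$. This gives the outerbound.

For achievability, use blocks of length $\ell$ and let $m=\lfloor p\ell/2\rfloor$. For user $k$ define
$$J=\{t:S_{k,t}=1,\,G_{k,t}=1\},\qquad J'=\{t:S_{k,t}=1,\,G_{k,t}=0\}.$$
For a uniformly random $m\times\ell$ matrix, the submatrix on any $j$ fixed columns has expected rank at least $\min(j,m)-1$. Both $|J|$ and $|J'|$ are Binomial($\ell,p/2$). So there is a fixed matrix $\Phi$, common to all users, with
$$\mathrm E[\operatorname{rank}\Phi_J+\operatorname{rank}\Phi_{J'}]\ge2m-O(\sqrt\ell).$$

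Transmitter $k$ applies a linear map from an input $u\in\mathbb F_q^\ell$ onto the space of vectors $x$ that satisfy $\Phi x=0$ and vanish where its switch is open. It sends the resulting $x$. Multiplication by $\Phi$ removes all interference at receiver $k$:
$$\Phi Y_k=\Phi_Jx_J=-\Phi_{J'}x_{J'}.$$
For uniform $u$, this vector is uniform on the intersection of the column spaces of $\Phi_J$ and $\Phi_{J'}$. The expected dimension of that intersection is at least $m-O(\sqrt\ell)$. Each user now has its own memoryless channel across blocks. Ordinary channel coding, followed by $\ell\to\infty$, gives rate $\frac p2\log q$. ∎

*Proof:* [Part (b)] Pair consecutive slots. A transmitter repeats one symbol if its switch is closed in both slots, and is otherwise silent in both. Subtracting the two outputs removes the interference. The desired symbol survives with probability $p^2/2$ per pair. ∎

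*Proof:* [Part (c), Achievability] Use frames of $v+w$ slots. In the first $v$ slots, transmitter $k$ inputs fresh symbols $u_1,\dots,u_v$. In the first of the last $w$ slots in which its switch is closed, say $t^*$, it sends $-\sum_{t\le v}S_{k,t}u_t$. It is silent otherwise.

With probability at least $1-K\bar p^{\,w}$, every user finds such a slot, and the receivers know whether this has happened. Each interferer's contribution then sums to zero over the frame. The sum of receiver $k$'s outputs is
$$\sum_{t\le v}S_{k,t}(G_{k,t}-G_{k,t^*})u_t ,$$
which is a nonzero linear form with probability $1-(1-p/2)^v$. Discarding unsuccessful frames, each user achieves
$$\frac{(1-K\bar p^{\,w})\big(1-(1-p/2)^v\big)}{v+w}\log q .$$
Take $v=\lceil\sqrt{\log K}\rceil$ and $w=v+\lceil\log K/\log(1/\bar p)\rceil$. ∎

### 4.2 Virtual Switches and the Causal Outerbound

This subsection uses only addition, so it applies to any abelian group of order $q$.

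Let $\Theta_t$ collect all switch and fading states at time $t$, and let $W$ collect all messages. Let $V_{j,t}$ be the symbol that transmitter $j$ would send at time $t$ if its switch were closed. By causality, $V_{j,t}$ is a function of $(W_j,\Theta^{t-1})$. For $A\subseteq[K]$ put
$$T_{A,t}=\sum_{j\in A}S_{j,t}V_{j,t}.$$

**Lemma 2.** *Fix $A$ and a function $U$ of $W$. Let $\Omega$ consist of $\Theta^n$ and auxiliary randomness independent of $(W,\Theta^n)$. Suppose each $\sigma_t\in\{0,1\}^A$ is a function of $\Omega$, has i.i.d. Bernoulli($p$) entries, and is independent of $(W,\Theta^{t-1})$. Then the virtual output $Z_t=\sum_{j\in A}\sigma_{j,t}V_{j,t}$ satisfies*
$$H(Z^n|T_A^n,U,\Omega)\le H(T_A^n|U,\Theta^n).$$

*Proof:* Write $S_{A,t}=(S_{j,t})_{j\in A}$. The triples $(W,\Theta^{t-1},\sigma_t)$ and $(W,\Theta^{t-1},S_{A,t})$ have the same law. Hence
$$\begin{aligned}
H(Z_t|Z^{t-1},T_A^n,U,\Omega)&\le H(Z_t|T_A^{t-1},U,\Theta^{t-1},\sigma_t)\\
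&=H(T_{A,t}|T_A^{t-1},U,\Theta^{t-1},S_{A,t})\\
&=H(T_{A,t}|T_A^{t-1},U,\Theta^n).
\end{aligned}$$
The last step holds because the remaining states are independent of $(W,\Theta^{t-1},S_{A,t})$. Now sum over $t$. ∎

The lemma does not require the $\sigma_t$ to be independent over time. We exploit this by giving each user one role for the entire block.

*Proof:* [Part (c), Converse] Define
$$r_k=\tfrac1nI(W_k;Y_k^n|\Theta^n),\qquad \bar r=\tfrac1K\sum_kr_k,\qquad b(\rho)=\tfrac1n\mathrm E_A\,H(T_A^n|\Theta^n),$$
where $A$ contains each user independently with probability $\rho$. Then $R_k\le r_k+\epsilon_n$. The function $b$ is a polynomial with $b(0)=0$ and $0\le b\le\log q$ on $[0,1]$.

Fix $0<\gamma<\bar p/2$. Assign roles independently to the members of $A$ as follows.

| Role | Probability | $\sigma_{j,t}$ |
|---|---|---|
| copy | $1/2$ | $S_{j,t}$ |
| zero | $z=\bar p/2-\gamma(1-p/2)$ | $0$ |
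| probe | $\gamma$ | $G_{j,t}S_{j,t}$ |
| one | $p(1-\gamma)/2$ | $1$ |

The probabilities sum to one, and
$$\Pr(\sigma_{j,t}=1)=\frac p2+\frac{\gamma p}2+\frac{p(1-\gamma)}2=p.$$
For each fixed $A$, Lemma 2 therefore applies, with the roles as auxiliary randomness and $U$ constant. It gives
$$H(T_A^n,Z^n|\Omega)\le2H(T_A^n|\Theta^n). \tag{6}$$

To bound the left side from below, fix the roles. Let $A_1$ be the set of copy users and $A_0$ the set of zero users. Suppose first that there is a probe user, and choose one, $k$, uniformly among them. Given $\Theta^n$, the signals of different users are independent. Condition on all messages outside $A_0\cup A_1\cup\{k\}$. Up to known terms, $Z^n$ becomes
$$\hat Y_t=T_{A_1,t}+G_{k,t}S_{k,t}V_{k,t}.$$
If we also condition on the messages of $A_1\cup\{k\}$, then $\hat Y^n$ is known and $T_A^n$ reduces to $T_{A_0}^n$. The chain rule gives
$$\begin{aligned}
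H(T_A^n,Z^n|\Theta^n)&\ge H(\hat Y^n|\Theta^n)+H(T_{A_0}^n|\Theta^n)\\
&=I(W_k;\hat Y^n|\Theta^n)+H(T_{A_1}^n|\Theta^n)+H(T_{A_0}^n|\Theta^n)\\
&\ge nr_k+H(T_{A_1}^n|\Theta^n)+H(T_{A_0}^n|\Theta^n).
\end{aligned}\tag{7}$$
The last step is data processing: $Y_k^n$ equals $\hat Y^n$ plus interference that is independent of $(W_k,\hat Y^n)$ given $\Theta^n$. If there is no probe user, the same argument gives (7) without the term $nr_k$.

Now average over $A$ and the roles. The sets $A_1$ and $A_0$ are random sets of densities $\rho/2$ and $z\rho$. A probe user exists with probability $1-(1-\gamma\rho)^K\ge\gamma K\rho/(1+\gamma K\rho)$. Given that one exists, $k$ is uniform on $[K]$. From (6) and (7),
$$\frac{\gamma K\rho}{1+\gamma K\rho}\,\bar r\le\big[b(\rho)-b(\rho/2)\big]+\big[b(\rho)-b(z\rho)\big]. \tag{8}$$
For any $a\in(0,1)$,
$$\int_0^1\big[b(\rho)-b(a\rho)\big]\frac{d\rho}\rho=\int_a^1b(\rho)\frac{d\rho}\rho\le\ln\frac1a\cdot\log q. \tag{9}$$
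Integrate (8) against $d\rho/\rho$ and use $z\ge\bar p/2-\gamma$. This yields, for every $K$ and $n$,
$$\sum_{k=1}^Kr_k\le K\,\frac{\log\big(4/(\bar p-2\gamma)\big)}{\log(1+\gamma K)}\,\log q. \tag{10}$$
The choice $\gamma=\bar p/(2\log K)$ proves the upper bound. ∎

By part (a) and [7], transmitters that see *all present* switches also achieve $\frac p2K\log q$. In this network, a transmitter's own future is worth exactly as much as everyone's present. Adding everyone's past to its own present leaves the sum capacity of order $K/\log K$.

### 4.3 The Gaussian Network

Now let the inputs in (5) be real, with average power at most $P$, and add independent unit variance Gaussian noise $N_{k,t}$ at each receiver.

**Theorem 4.** *All parts of Theorem 3 hold for the degrees of freedom of this network. That is, they hold with $\log q$ replaced by $\frac12\log P$, up to terms that are $o(\log P)$ as $P\to\infty$ with $K$ and $p$ fixed. In particular, the non-causal sum degrees of freedom equal $pK/2$, and the causal sum degrees of freedom are $\Theta(K/\log K)$.*

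*Proof:* [Achievability] In (a), take a real $\Phi$ in which every $m$ columns are independent, and use orthogonal projection as the linear map. In all three schemes, use independent Gaussian symbols of variance proportional to $P$. Interference cancels exactly, and there are finitely many state patterns per block. Each surviving dimension therefore carries $\frac12\log P-O(1)$ bits.

*Proof:* [Converse] The outerbound in (a) is the single user bound. For (c), we use a rounding reduction of the kind in [20]. Put $q=\lceil\sqrt P\rceil$. The symbols $\lfloor V_{j,t}\rfloor\bmod q$ define a causal code over $\mathbb Z_q$. Call its outputs $\bar Y_{k,t}\in\{0,\dots,q-1\}$. Then
$$Y_{k,t}=\bar Y_{k,t}+q\Delta_t+F_t+N_{k,t},$$
where the integer $\Delta_t$ and the remainder $F_t\in[0,K)$ are functions of $(W,\Theta^n)$.

Since $|\Delta_t|\le K+1+\sum_j|X_{j,t}|/q$, the time average of $\mathrm E|\Delta_t|$ is at most $2K+1$. An integer variable with mean absolute value $\mu$ has entropy at most $\log(2e(\mu+1))$. By concavity, $H(\Delta^n)\le n\log(2e(2K+2))$. Thus
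$$\begin{aligned}
I(W_k;Y_k^n|\Theta^n)&\le I(W_k;\bar Y_k^n|\Theta^n)+H(\Delta^n)+I(W,\Theta^n;F^n+N_k^n)\\
&\le I(W_k;\bar Y_k^n|\Theta^n)+n\log(2e(2K+2))+\tfrac n2\log(1+K^2).
\end{aligned}$$
Apply (10) over $\mathbb Z_q$. The extra terms do not depend on $P$. ∎

## 5 Computation over the Random Access Channel

Finally, consider one receiver that knows all the switches and observes $Y_t=\sum_jS_{j,t}X_{j,t}$ over $\mathbb F_q$. As in [14], it must recover only $\sum_jW_j$, where the $W_j$ are independent and uniform on $\mathbb F_q^m$. The computation rate is $R=(m/n)\log q$.

**Theorem 5.** *With non-causal knowledge of each transmitter's own switch, the computation capacity is $p\log q$. With causal knowledge it is at most*
$$\frac{\log(1/\bar p)+2}{\log(1+K)}\log q,$$
*and, for fixed $p$ and $K\to\infty$, at least $\big(\log(1/\bar p)-o(1)\big)\log q/\log K$.*

*Proof:* [Achievability] Let $\Phi$ be a random $m\times n$ matrix with $m\le(p-\delta)n$. With probability tending to one, every user can solve $\Phi x_j=W_j$ using only its closed positions. Then $\Phi Y^n=\sum_jW_j$.

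In the causal case, all users apply the same linear erasure code. Each sends one coded symbol in its first closed slot of every frame of $w$ slots. The frame sum is the sum of these symbols, except on an event known to the receiver whose probability is at most $K\bar p^{\,w}$. This achieves $(1-K\bar p^{\,w})\log q/w$. Choose $w$ as in Section 4.1.

*Proof:* [Converse] Revealing all messages but one gives $R\le p\log q$.

For a causal code, use Section 4.2 with $\Theta=S$ and $\gamma=0$, so that there are no probe users. For nonempty $A$, let $U=\sum_{j\in A}W_j$. Then $H(U)=nR$. Revealing the messages outside $A$ and applying Fano's inequality gives $H(U|T_A^n,S^n)\le n\epsilon_n$. By Lemma 2,
$$\begin{aligned}
H(T_A^n,Z^n|\Omega)&\le H(T_A^n,U|S^n)+H(T_A^n|U,S^n)\\
&=2H(T_A^n,U|S^n)-nR\\
&\le2H(T_A^n|S^n)-n(R-2\epsilon_n).
\end{aligned}$$
Combine this with (7), without its probe term, and average. We obtain
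$$\big(1-(1-\rho)^K\big)(R-2\epsilon_n)\le2b(\rho)-b(\rho/2)-b(\bar p\rho/2).$$
Integration using (9) gives $(R-2\epsilon_n)\ln(1+K)\le\ln(4/\bar p)\log q$. ∎

## 6 Conclusion

On a single user channel, the advantage of non-causal side information is limited by what the receiver does not know. In an interference network with local side information, fully informed receivers still leave room for a factor arbitrarily close to $K$, and no larger factor is possible. Look-ahead lets separate transmitters keep their interference aligned without seeing each other's states. On the random access network (5), it removes the cost of interference entirely, whereas causal coding loses a factor of order $\log K$.

Some questions remain. The channels of Section 3 use large alphabets and non-explicit maps, and we do not know whether a memoryless linear Gaussian network can have a ratio linear in $K$. The causal constants in Theorems 3–5 are determined only to within an additive 2. The bound (10) separates the causal and non-causal capacities of (5) only for large $K$.

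## Appendix: Proof of Lemma 1

Put $\eta=\epsilon/4$, so that $\eta^2D\ge B+2$. We may assume $|\mathcal H|\ge D$.

*Choice of the maps.* Draw all values $f_h(x)$ independently and uniformly. Fix an integer $1\le\ell\le q^{1-\eta}$, distinct labels $h_1,\dots,h_D$, and sets $\mathcal L_1,\dots,\mathcal L_D\subseteq\mathbb Z_q$ of size $\ell$. Call $x$ *heavy* if $f_{h_i}(x)\in\mathcal L_i$ for at least $\eta D$ indices $i$.

Points are heavy independently, each with probability at most $2^Dq^{-\eta^2D}\le q^{-B-1}$ once $q\ge2^D$. The probability of at least $3D\ell$ heavy points is therefore at most $q^{-3D\ell}$. For $q\ge|\mathcal H|$, there are at most $q^{2D\ell}$ choices of labels and sets. Since $\sum_{\ell\ge1}q^{-D\ell}<1$, we can fix maps for which every such choice has fewer than $3D\ell$ heavy points.

*Entropy of the images.* Let $X$ have law $P_X$, and fix any $D$ distinct labels. Let $P_i$ be the law of $f_{h_i}(X)$, and put
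$$\iota=-\log P_X(X),\qquad\iota_i=-\log P_i(f_{h_i}(X)),\qquad\kappa=\log(3D/\eta).$$
For $0\le a\le(1-\eta)\log q$, the set $\{y:P_i(y)\ge2^{-a}\}$ lies in a set $\mathcal L_i$ of size $\lfloor2^a\rfloor$. There are at most $3D2^a$ heavy points for these sets. Those with $P_X(x)<2^{-a-\kappa}$ have total probability at most $\eta$. Hence
$$\frac1D\sum_i\Pr(\iota_i\le a)\le\eta+\Pr(X\text{ is heavy})\le2\eta+\Pr(\iota\le a+\kappa).$$
Integrating the complementary probabilities over $a$ gives
$$\frac1D\sum_iH(f_{h_i}(X))\ge\mathrm E\min(\iota,\log q)-\kappa-3\eta\log q. \tag{11}$$

*Entropy of $Y$.* The distribution
$$\mu(y)=\frac1{2q}+\frac1{2L}\sum_{j=1}^L\Pr(g_j(X)=y)$$
satisfies $\mu(Y)\ge\max(1/q,P_X(X))/(2L)$. Therefore
$$H(Y)\le\mathrm E[-\log\mu(Y)]\le\mathrm E\min(\iota,\log q)+\log(2L). \tag{12}$$

Take $q$ so large that $\eta\log q\ge\kappa+\log(2L)$. By (11) and (12), the average of $H(f_h(X))$ over any $D$ labels is at least $H(Y)-\epsilon\log q$. So fewer than $D$ labels fall below this value. ∎
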